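\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bW}{\bm{W}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\HR}{H\"usler--Reiss}

\begin{document}

\title{Pairwise tail dependence determines a Markov class of extremes only in the H\"usler--Reiss case}
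\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial tail correlation describes the relationship between two extremes, given others, through pairwise summaries alone. We determine when a formula of this kind can hold under extremal conditional independence throughout a \emph{Markov class}, that is, a class of exponent measures closed under relabeling, taking margins and conditionally independent gluing. The tail pairwise dependence of a conditionally independent pair is a function of the other bivariate margins, for conditioning sets of every size, if and only if every member of the class is \HR, with degenerate and asymptotically independent cases allowed. The same condition is necessary and sufficient for the members to be determined by their tail pairwise dependence matrices. Neither statement needs a density or a moment condition. We further prove that a Markov class is \HR\ whenever its bivariate members form a smooth, connected, finite-dimensional family with densities and finite variograms. In any Markov class containing a pair that is neither asymptotically independent nor completely dependent, conditionally independent pairs can have partial tail correlation arbitrarily close to one. Taking entrywise logarithms gives the coefficient that is correct for nondegenerate \HR\ models, and we derive a test for it under known margins and a bias condition.
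\end{abstract}

\section{Introduction}\label{s:int}

Two notions of sparsity are in wide use for multivariate extremes. The first is extremal conditional independence, due to \citet{eh} and extended to general exponent measures by \citet{eis}. It supports nonparametric methods on trees \citep{ev}. On general graphs, most methods assume the model of \citet{hr}; see \citet{elv}, \citet{hes} and the survey of \citet{ehlr}. The second notion starts from the tail pairwise dependence matrix (TPDM) of \citet{ct}, which builds on \citet{lr}. \citet{kl} and \citet{gong} treat this matrix as a covariance matrix and obtain the \emph{partial tail correlation}, which \citet{jiang} use for causal discovery. It requires no parametric model. Kim and Lee point out that this generality has a price, since its zeros cannot be read as conditional independence.

In this work, we ask whether that price can be avoided. A better formula, a richer pairwise summary, or a well-chosen family of models might reconcile the two notions. We show that, for families closed under the basic operations of graphical modeling, no formula giving the TPDM entry of a conditionally independent pair from the other bivariate margins is valid unless the family is \HR.

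The classical case shows what is being sought. If a centered Gaussian vector with covariance matrix $\Gamma$ has $X_i$ and $X_j$ independent given $\bX_L$, then
\begin{equation}\label{e:gauss}
\Gamma_{ij}=\Gamma_{iL}\Gamma_{LL}^{-1}\Gamma_{Lj}.
\end{equation}
Thus conditional independence fixes one pairwise summary in terms of the others. Any criterion that can be solved uniquely for the $(i,j)$ entry has this property, and we call such a relation a \emph{pairwise rule}. The Gaussian family also has two closure properties. Its margins are Gaussian, so variables may go unobserved. Two Gaussian laws with a common margin glue to a Gaussian law that is conditionally independent across that margin, so decomposable models can be assembled from their cliques. We call a family of exponent measures with these two properties, and closed under relabeling, a \emph{Markov class}.

Our main result, Theorem~\ref{t:main}, states that a Markov class has a pairwise rule, for conditioning sets of all sizes, if and only if all its members are \HR. The rule may be an arbitrary function of the other bivariate margins and of the whole joint tail of the conditioning variables. It may return the TPDM entry or the tail dependence coefficient $\chi$. The measures may be discrete or singular and may charge faces of the orthant; accordingly, \HR\ measures are allowed to be degenerate and to have asymptotically independent groups. The same classes are the only Markov classes in which the TPDM determines the model, and the only ones in which pairwise margins determine the best nonlinear tail regression.

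One could give up pairwise summaries and look for another parametric Markov class, with additional parameters for skewness or higher-order dependence. Theorem~\ref{t:par} shows that there is none whose bivariate members form a smooth, connected, finite-dimensional family with densities and finite variograms. The members of higher dimension are unrestricted in this result.

For partial tail correlation itself, the discrepancy is as large as possible. If a Markov class contains one pair that is neither asymptotically independent nor completely dependent, then it contains conditionally independent pairs with partial tail correlation arbitrarily close to one (Theorem~\ref{t:ptc}). When a pairwise rule exists, conditional independence in the nondegenerate members is read from the entrywise logarithm of the TPDM.

That \HR\ models have the properties above is known \citep{eh,hes}; our contribution is the converse. The closest earlier result is that of \citet{lal}, who shows that they are the only continuous multivariate Pareto models forming a pairwise interaction exponential family. That theorem starts from a prescribed form of the density, and ours do not. The preprint \emph{H\"usler--Reiss meet Black--Scholes} (arXiv:2612.44673) studies a complementary question, namely which margins identify one given \HR\ law among all max-stable laws. Among our tools, gluing is the Markov combination of \citet{dl}, in the form given for exponent measures by \citet{eis}. Adjoining conditionally independent copies is a device from information theory \citep{zy}, and the multiplicative structure of extremal chains and trees is taken from \citet{segers} and \citet{ev}.

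Section~\ref{s:BG} gives the background. Section~\ref{s:TR} studies tail regression in a Markov class and contains the central argument. Section~\ref{s:char} gives the two characterizations, and Section~\ref{s:PTC} applies these ideas to partial tail correlation. Two auxiliary lemmas and the proof of Theorem~\ref{t:par} are in Appendices~\ref{s:app} and~\ref{s:app2}.

\section{Background}\label{s:BG}

We fix notation for exponent measures in Section~\ref{ss:MRV}, define Markov classes in Section~\ref{ss:CI}, and recall the \HR\ family in Section~\ref{ss:HR}.

\subsection{Multivariate Regular Variation and the TPDM}\label{ss:MRV}

Let $V$ be a finite set. Throughout, an \emph{exponent measure} on $V$ is a Borel measure $\nu$ on $[0,\infty)^V\setminus\{0\}$ such that
\[
\nu(t\,\cdot)=t^{-2}\nu(\cdot),\quad t>0,\qquad\qquad \nu(x_v>1)=1,\quad v\in V.
\]
These are the limit measures of regularly varying vectors whose margins are standardized to tail index $2$ and unit scale \citep{resnick}. For nonempty $C\subset V$, the margin $\nu_C$ is the image of $\nu$ under $x\mapsto x_C$, with the origin removed.

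Let $H$ be the angular measure of $\nu$. For $f$ homogeneous of degree $2$, write $\av{f}=\int f\,dH$. If $f\ge0$, then $\av f=\nu(f>1)$. Hence $\av f$ does not depend on the norm, and it can be computed in any margin that contains the arguments of $f$. The TPDM is
\[
\Sigma=(\sigma_{uv}),\qquad \sigma_{uv}=\av{x_ux_v}\in[0,1].
\]
After standardization, it coincides with the generalized TPDM of \citet{kz}. The values $0$ and $1$ correspond to asymptotic independence and complete dependence. The partial tail correlation $\rho_{ij|L}$ is the ordinary partial correlation computed from $\Sigma$.

On $\{x_C\neq0\}$, we can disintegrate $\nu$ as $\nu_C(dx_C)\kappa(x_C,dx_{V\setminus C})$. Using $\|x_C\|$ as the radial coordinate, we choose the probability kernel so that $\kappa(tx_C,t\,\cdot)=\kappa(x_C,\cdot)$. We write $E[\,\cdot\mid x_C]$ for integration against $\kappa$, and set it to zero at $x_C=0$. Then
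\begin{equation}\label{e:tower}
\av f=\av{E[f\mid x_C]}
\end{equation}
whenever $f$ is nonnegative or integrable and vanishes a.e.\ on $\{x_C=0\}$. For $C=\{u\}$, the right side is $E[f\mid x_u=1]$.

The \emph{tail regression function} of $i$ on $L$ is $r_{i|L}=E[x_i\mid x_L]$. It satisfies $\av{r_{i|L}^2}\le1$ and minimizes $\av{(x_i-g)^2}$ over all functions $g$ of $x_L$ that are homogeneous of degree one. The tail regression of \citet{kl} minimizes the same quantity over linear $g$.

\subsection{Extremal Conditional Independence and Markov Classes}\label{ss:CI}

Let $A,B,C$ be disjoint and nonempty. Let $\nu'$ and $\nu''$ be exponent measures on $A\cup C$ and $B\cup C$ with a common margin $\nu_C$ and kernels $\kappa'$ and $\kappa''$. Their \emph{gluing along $C$} is the exponent measure on $A\cup B\cup C$ that equals
\[
\nu_C(dx_C)\,\kappa'(x_C,dx_A)\,\kappa''(x_C,dx_B)\qquad\text{on }\{x_C\ne0\}.
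\]
On $\{x_C=0\}$, it is the restriction of $\nu'$, placed on $\{x_B=0\}$, plus the restriction of $\nu''$, placed on $\{x_A=0\}$. It has margins $\nu'$ and $\nu''$, and gluing commutes with taking any margin that retains $C$.

Extremal conditional independence, written $A\perp_e B\mid C$, holds exactly when $\nu_{A\cup B\cup C}$ is the gluing of $\nu_{A\cup C}$ and $\nu_{B\cup C}$ \citep[Theorem~4.4 and Section~5.1]{eis}. This may be taken as the definition. In that case \eqref{e:tower} gives
\begin{equation}\label{e:prod}
\av{fg}=\av{E[f\mid x_C]\,E[g\mid x_C]}
\end{equation}
for homogeneous $f(x_{A\cup C})$ and $g(x_{B\cup C})$ that vanish at the origin and whose possibly complex degrees add up to $2$, provided that $\av{|fg|}<\infty$.

\begin{definition}
A \emph{Markov class} is a collection $\cF$ of exponent measures on finite sets that is closed under relabeling of coordinates, taking margins, and gluing two members along a common margin.
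\end{definition}

Every exponent measure generates a Markov class through finitely many applications of these operations.

\subsection{H\"usler--Reiss Measures}\label{ss:HR}

Let $(G_v)_{v\in V}$ be a centered Gaussian vector, possibly degenerate, and put $Y_v=\exp(G_v-\Var G_v)$. The formula $\av f=Ef(Y)$ defines a \emph{connected \HR\ measure}. Equivalently, $\nu$ is concentrated on $(0,\infty)^V$ and, for one and then every $u$, the vector $(\log(x_v/x_u))_{v}$ is Gaussian given $x_u$. This vector has the covariance matrix of $(G_v-G_u)_v$, and its mean is fixed by the standardization. Thus $\nu$ depends only on $\gamma_{uv}=\Var(G_u-G_v)$, and
\begin{equation}\label{e:sigHR}
\sigma_{uv}=\exp(-\gamma_{uv}/2).
\end{equation}
Because the tail index is $2$, the matrix $\gamma$ is one quarter of the usual variogram. We denote the bivariate measure with $\gamma_{12}=\gamma$ by $K_\gamma$.

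We call $\nu$ \emph{\HR} if $V$ can be partitioned into groups such that $\nu$ is a sum of connected \HR\ measures, one on the face spanned by each group. Different groups are asymptotically independent.

\begin{lemma}\label{l:HR}
The \HR\ measures form a Markov class, and each is determined within this class by its TPDM.
\end{lemma}

\begin{proof}
The groups are the equivalence classes of the relation $\sigma_{uv}>0$, and \eqref{e:sigHR} recovers $\gamma$ on each group. Closure under relabeling and margins is clear. In a gluing, the two measures induce the same partition of $C$, and groups that miss $C$ are unchanged. Consider two groups, one from each measure, that meet $C$ in the same nonempty set, and condition on $x_u$ for some $u$ in that set. The log-ratios then follow two Gaussian laws with a common margin. Their conditionally independent coupling is Gaussian, so the two groups merge into one connected \HR\ group.
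\end{proof}

\section{Tail Regression in Markov Classes}\label{s:TR}

This section shows that if pairwise margins determine tail regression, then all bivariate members of the class are \HR. Section~\ref{ss:comp} introduces a commutative composition of bivariate measures. Section~\ref{ss:TR} uses this commutativity to construct different members with the same pairwise margins.

\subsection{Composition of Bivariate Measures}\label{ss:comp}

Let $K$ be the exponent measure of an ordered pair $(x_0,x_1)$. Its \emph{multiplier} $\xi$ has the conditional law of $x_1$ given $x_0=1$. Since $K(x_0=0,x_1>1)=1-E\xi^2$, the law of $\xi$ determines $K$. With the convention $0^z=0$, define
\[
M_K(z)=\av{x_0^{2-z}x_1^z}=E\xi^z,\qquad 0<\operatorname{Re}z<2 .
\]
This function is analytic, its values on $(0,2)$ determine $K$, and $\sigma(K):=M_K(1)$ is the TPDM entry. When $\sigma(K)>0$, put $\psi_K=\log M_K$ on $(0,2)$. Such a $K$ is \HR\ if and only if
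\begin{equation}\label{e:quad}
\psi_K(t)=t(2-t)\psi_K(1),\qquad 0<t<2.
\end{equation}
The measure $K^\top$ of the reversed pair has $M_{K^\top}(z)=M_K(2-z)$. We call $K$ symmetric if $K=K^\top$.

Glue $K$ on $(x_0,x_1)$ to $K'$ on $(x_1,x_2)$, and denote the margin of $(x_0,x_2)$ by $KK'$. Its multiplier is a product of independent multipliers of $K$ and $K'$. Therefore
\begin{equation}\label{e:comm}
M_{KK'}=M_KM_{K'},\qquad KK'=K'K .
\end{equation}
Gluing $N$ copies of $K$ end to end gives the \emph{chain} $(x_0,\dots,x_N)$. Given $x_0>0$, it satisfies $x_q=x_0\xi_1\cdots\xi_q$ with i.i.d.\ multipliers. Gluing copies of $K$ along their first coordinate gives a \emph{star}, with one center and several leaves.

The conditional law of an interior point of a chain given its ends has no simple form in general. Its geometric mean, however, does not depend on $K$.

\begin{lemma}\label{l:geo}
Suppose that $\sigma(K)>0$. Let $0<q<N$ be integers and $\theta=q/N$. In the chain of $N$ copies of $K$, almost everywhere,
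\[
Z_n:=E[x_q^{1/n}\mid x_0,x_N]^n\ \downarrow\ Z:=x_0^{1-\theta}x_N^{\theta},\qquad n\to\infty .
\]
\end{lemma}

\begin{proof}
The conditional mean $Z_1$ is finite a.e., so the power means $Z_n$ decrease to $\exp E[\log x_q\mid x_0,x_N]$.

Consider first $x_0,x_N>0$. The variables $\log\xi_1,\dots,\log\xi_N$ are conditionally exchangeable with sum $\log(x_N/x_0)$. They are conditionally integrable, because $E[\xi_1\cdots\xi_N|\log\xi_1|]<\infty$. Each therefore has conditional mean $N^{-1}\log(x_N/x_0)$, which gives the claim.

On each axis it suffices to show that $x_q=0$ has positive conditional probability. The set $\{x_0>0,x_N=0\}$ has positive mass only if $\Pr[\xi=0]>0$, and this number is a lower bound for the conditional probability. The set $\{x_0=0,x_N>0\}$ has positive mass only if $e:=E\xi^2<1$. It contains $\{x_q=0,x_N>0\}$ up to a null set, so the conditional probability there is $(1-e^{N-q})/(1-e^N)>0$.
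\end{proof}

\subsection{Tail Regression from Pairwise Margins}\label{ss:TR}

\begin{definition}\label{d:reg}
A Markov class has \emph{pairwise regression} if, for every nonempty $L$ and $i\notin L$, any two members on $L\cup\{i\}$ with the same margin on $L$ and the same margins on $\{i,l\}$, $l\in L$, have the same function $r_{i|L}$, $\nu_L$-a.e.
\end{definition}

\begin{lemma}\label{l:twin}
Suppose that $\cF$ has pairwise regression. Consider a member on $L\cup\{u,v\}$ in which, for every $l\in L$, the pair $(x_l,x_u)$ has margin $K$ and the pair $(x_l,x_v)$ has margin $K'$. Then
\[
\sigma(K')\av{g\,x_u}=\sigma(K)\av{g\,x_v}
\]
for every continuous function $g\ge0$ of $x_L$ that is homogeneous of degree one.
\end{lemma}

\begin{proof}
Adjoin a coordinate $i$ by gluing $K'$ on $(x_u,x_i)$ along $u$, and let $\mu$ be the margin on $L\cup\{i\}$. Define $\mu'$ in the same way, by gluing $K$ on $(x_v,x_i)$ along $v$. The pair $(x_l,x_i)$ has margin $KK'$ under $\mu$ and $K'K$ under $\mu'$. These agree by \eqref{e:comm}. Hence $\mu$ and $\mu'$ have the same tail regression function, and so the same value of $\av{gx_i}$. By \eqref{e:tower} and \eqref{e:prod}, that value is $\sigma(K')\av{gx_u}$ under $\mu$ and $\sigma(K)\av{gx_v}$ under $\mu'$.
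\end{proof}

\begin{proposition}\label{p:biv}
If a Markov class has pairwise regression, then all its bivariate members are \HR.
\end{proposition}

\begin{proof}
Let $K$ be a bivariate member, and write $M$, $\psi$, $\sigma$ for $M_K$, $\psi_K$, $\sigma(K)$. If $\sigma=0$, then $K$ is \HR\ with two groups, so assume $\sigma>0$.

Take $q$, $N$ and $\theta$ as in Lemma~\ref{l:geo}, and put $r=E[x_q\mid x_0,x_N]$. Glue $n+1$ copies of the margin of $(x_0,x_q,x_N)$ along $\{0,N\}$, and call the copies of $x_q$ by the names $y_0,\dots,y_n$. Each of $x_0$, $x_N$ and $y_0$ has one and the same bivariate margin with each of $y_1,\dots,y_n$. The corresponding TPDM entries are $\sigma^q$, $\sigma^{N-q}$ and $\av{r^2}$, and the last is positive because $\av{rx_0}=\sigma^q$. Apply Lemma~\ref{l:twin} with $g=(y_1\cdots y_n)^{1/n}$. Since $E[g\mid x_0,x_N]=Z_n$, we obtain
\[
\frac{\av{Z_nx_0}}{\sigma^q}=\frac{\av{Z_nx_N}}{\sigma^{N-q}}=\frac{\av{Z_nr}}{\av{r^2}} .
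\]
As $Z_n\le r$, dominated convergence lets us replace $Z_n$ by $Z$. Moreover, $\av{Zr}=\av{Zx_q}$ by \eqref{e:tower}, and $\av{Zr}^2\le\av{Z^2}\av{r^2}$. It follows that
\begin{equation}\label{e:two}
\frac{\av{Zx_0}}{\sigma^q}=\frac{\av{Zx_N}}{\sigma^{N-q}},\qquad\qquad
\frac{\av{Zx_0}}{\sigma^q}\,\av{Zx_q}\le\av{Z^2}.
\end{equation}
The unknown function $r$ no longer appears, and the remaining terms are explicit:
\begin{align*}
\av{Zx_0}&=M(\theta)^N, & \av{Zx_N}&=M(1+\theta)^N,\\
\av{Zx_q}&=M(1+\theta)^qM(\theta)^{N-q}, & \av{Z^2}&=M(2\theta)^N .
\end{align*}
Take logarithms in \eqref{e:two} and divide by $N$. For rational $\theta\in(0,1)$, and by continuity for all $\theta\in(0,1)$,
\begin{align*}
\psi(1+\theta)-\psi(\theta)&=(1-2\theta)\psi(1),\\
\theta\psi(1+\theta)+(2-\theta)\psi(\theta)-\theta\psi(1)&\le\psi(2\theta).
\end{align*}
The function $t(2-t)$ satisfies both relations with equality. Therefore $\pi(t)=\psi(t)-t(2-t)\psi(1)$ satisfies $\pi(1)=0$ and
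\begin{equation}\label{e:pi}
\pi(1+\theta)=\pi(\theta),\qquad\qquad 2\pi(\theta)\le\pi(2\theta).
\end{equation}
Since $\pi$ is smooth on $(0,2)$, it extends to a smooth function on $\R$ with period one and $\pi(0)=0$. The inequality in \eqref{e:pi} then holds for all real $\theta$. It gives $2\max\pi\le\max\pi$, so $\pi\le0$, and hence $\pi'(0)=0$. Iterating it also gives
\[
\pi(t)\ge2^s\pi(2^{-s}t)\to t\pi'(0)=0,\qquad s\to\infty .
\]
Thus $\pi\equiv0$, which is \eqref{e:quad}.
\end{proof}

\section{Characterization of H\"usler--Reiss Classes}\label{s:char}

Section~\ref{ss:rule} identifies the Markov classes that have an analogue of \eqref{e:gauss}. Section~\ref{ss:par} treats classes whose bivariate members have finitely many parameters.

\subsection{Classes with a Pairwise Rule}\label{ss:rule}

Let $\varphi:\R\to[0,\infty)$ be continuous and positive definite, with $\varphi(0)=1$. We call
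\[
c_{ij}=\av{x_ix_j\,\varphi(\log(x_j/x_i))}
\]
an \emph{admissible coefficient}, where the integrand is zero if $x_ix_j=0$. The choice $\varphi\equiv1$ gives $\sigma_{ij}$. The choice $\varphi(u)=e^{-|u|}$ gives the tail dependence coefficient $\chi_{ij}=\nu(x_i>1,x_j>1)$.

\begin{definition}\label{d:rule}
A Markov class has a \emph{pairwise rule} for $c$ if the following holds for every nonempty $L$ and distinct $i,j\notin L$. Among the members on $L\cup\{i,j\}$ that satisfy $i\perp_ej\mid L$, the value $c_{ij}$ is determined by the margin on $L$ and the margins on $\{i,l\}$ and $\{j,l\}$, $l\in L$.
\end{definition}

No regularity is required of the rule. The equation $\rho_{ij|L}=0$, which reads $\sigma_{ij}=\Sigma_{iL}\Sigma_{LL}^{-1}\Sigma_{Lj}$, is one candidate.

\begin{theorem}\label{t:main}
Let $\cF$ be a Markov class and $c$ an admissible coefficient. The following statements are equivalent.
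\begin{enumerate}
\item[(i)] Every member of $\cF$ is \HR.
\item[(ii)] Members on the same index set with the same TPDM are equal.
\item[(iii)] Members on the same index set with the same bivariate margins are equal.
\item[(iv)] $\cF$ has a pairwise rule for $c$.
\item[(v)] $\cF$ has pairwise regression.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{l:HR} shows that (i) implies (ii), and (ii) clearly implies (iii). Under (iii), the data in Definition~\ref{d:rule} determine the margins on $L\cup\{i\}$ and $L\cup\{j\}$, hence their gluing. This gives (iv).

Assume (iv). By Bochner's theorem, $\varphi(u)=\int e^{\im\omega u}\eta(d\omega)$ for a probability measure $\eta$. For $\epsilon>0$, the function $(1-|\omega|/\epsilon)_+$ is the characteristic function of a Fej\'er density $f_\epsilon$, which is positive a.e. Hence
\[
\int(1-|\omega|/\epsilon)_+\,\eta(d\omega)=\int f_\epsilon(u)\varphi(u)\,du>0,
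\]
so zero belongs to the support of $\eta$.

Let $\mu$ and $\mu'$ be two members as in Definition~\ref{d:reg}. Denote $E[x_i^{1+\im\omega}\mid x_L]$ by $r_\omega$ under $\mu$ and by $r'_\omega$ under $\mu'$. Relabel $i$ as $j$ in $\mu'$ and glue it to $\mu$ along $L$. By \eqref{e:prod}, the result has
\[
c_{ij}=\int\av{\overline{r_\omega}\,r'_\omega}\,\eta(d\omega).
\]
The gluings of the four pairs $(\mu,\mu)$, $(\mu,\mu')$, $(\mu',\mu)$ and $(\mu',\mu')$ have the same data in Definition~\ref{d:rule}, so they have the same $c_{ij}$. Expanding the square gives
\[
\int\av{|r_\omega-r'_\omega|^2}\,\eta(d\omega)=0 .
\]
The integrand is continuous in $\omega$, by dominated convergence and the bounds $|r_\omega|\le r_0$, $|r'_\omega|\le r'_0$. It therefore vanishes at $\omega=0$, which is (v).

Finally, (v) implies that all bivariate members are \HR, by Proposition~\ref{p:biv}. Lemma~\ref{l:lift} then gives (i).
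\end{proof}

Applying the theorem to the class generated by a single measure gives the following.

\begin{corollary}\label{c:one}
Let $\nu$ be any exponent measure that is not \HR. Starting from $\nu$, finitely many relabelings, margins and gluings produce
\begin{enumerate}
\item[(a)] two different exponent measures with the same bivariate margins;
\item[(b)] two exponent measures on a set $L\cup\{i,j\}$ that both satisfy $i\perp_ej\mid L$ and agree on $L$ and on every pair other than $\{i,j\}$, but have different values of $\sigma_{ij}$.
\end{enumerate}
\end{corollary}

\subsection{Parametric Classes}\label{ss:par}

Theorem~\ref{t:main} leaves room for a parametric Markov class whose members are not determined by their pairs. We exclude this under the following assumption, which concerns only the bivariate members.

\begin{assumption}\label{a:par}
The bivariate members of $\cF$ are exactly the measures $K^{(\vartheta)}$, $\vartheta\in T$, where $T\subset\R^d$ is open and connected. For each $t\in(0,2)$, the map $\vartheta\mapsto M_{K^{(\vartheta)}}(t)$ is continuously differentiable. Each $K^{(\vartheta)}$ is absolutely continuous with respect to Lebesgue measure on $[0,\infty)^2$ and has a finite variogram, that is, $E(\log\xi)^2<\infty$.
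\end{assumption}

\begin{theorem}\label{t:par}
If a Markov class satisfies Assumption~\ref{a:par}, then all its members are \HR.
\end{theorem}

The proof is in Appendix~\ref{s:app2}. Closure under composition confines the functions $\psi_K$ to a finite-dimensional vector space. Gluing along the ends of long chains shows that the symmetric ones, together with the constants, span a space closed under squaring the derivative. Such a space contains only quadratic polynomials.

\begin{remark}
(i) The \HR\ measures with densities satisfy Assumption~\ref{a:par} with $d=1$. No logistic or Dirichlet model with a density belongs to a Markov class that satisfies it, whatever the number $d$ of parameters.

(ii) The last sentence of the assumption cannot be deleted. The exponent measures concentrated on rays through points of $\{0,1\}^V$, studied by \citet{ss}, form a Markov class. Its bivariate members have the single parameter $\sigma$.
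\end{remark}

\section{Partial Tail Correlation}\label{s:PTC}

Section~\ref{ss:fail} shows how far partial tail correlation can be from zero under conditional independence. Section~\ref{ss:log} gives the coefficient singled out by Theorem~\ref{t:main}, and Section~\ref{ss:HT} gives a test for it.

\subsection{Partial Tail Correlation under Conditional Independence}\label{ss:fail}

\begin{theorem}\label{t:ptc}
Suppose that a Markov class has a bivariate member $K$ with $0<\sigma(K)<1$. Then, for every $\epsilon>0$, it has a member on some set $L\cup\{i,j\}$ such that
\[
i\perp_ej\mid L\qquad\text{and}\qquad\rho_{ij|L}>1-\epsilon .
\]
\end{theorem}

\begin{proof}
The member $K'=(KK^\top)^N$ is symmetric, and $s=\sigma(K')=\sigma(K)^{2N}$ tends to zero as $N\to\infty$. The function $M=M_{K'}$ is convex and symmetric about $1$, so $M(1/2)\ge M(1)=s$.

Form the star of $m=\lceil s^{-3/2}\rceil$ copies of $K'$, with center $i$ and set of leaves $L$. Glue it along $L$ to a second copy with center $j$. Then $i\perp_ej\mid L$. For distinct $l,l'\in L$, we have $\sigma_{il}=\sigma_{jl}=s$ and $\sigma_{ll'}=s^2$. Hence
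\begin{equation}\label{e:rho}
\rho_{ij|L}=\frac{\sigma_{ij}-b}{1-b},\qquad b=\frac{ms^2}{1+(m-1)s^2},
\end{equation}
and $b\to0$. It remains to show that $\sigma_{ij}\to1$.

Let $g$ be the average of $(x_lx_{l'})^{1/2}$ over all pairs of distinct leaves. It vanishes a.e.\ on $\{x_i=0\}$, where at most one leaf is positive. Two independent uniformly chosen pairs share exactly one leaf with probability at most $4/m$, and they coincide with probability $2/\{m(m-1)\}$. Conditioning on $x_i=1$ therefore gives
\[
\av{gx_i}=M(1/2)^2,\qquad
\av{g^2}\le M(1/2)^4+\frac4m\,sM(1/2)^2+\frac{2s^2}{m(m-1)} .
\]
By \eqref{e:prod} and the Cauchy--Schwarz inequality,
\[
\sigma_{ij}=\av{r_{i|L}^2}\ge\frac{\av{gx_i}^2}{\av{g^2}}\ge\left\{1+\frac4{ms}+\frac2{m(m-1)s^2}\right\}^{-1}\to1 .\qedhere
\]
\end{proof}

\subsection{Logarithmic Partial Tail Correlation}\label{ss:log}

Let $V=L\cup\{i,j\}$ with $L$ nonempty. A \emph{contrast} is a vector in $\R^V$ whose entries sum to zero. We call $\Sigma$ \emph{log-definite} if its entries are positive and the matrix $\Lambda=(\log\sigma_{uv})$ satisfies $a^\top\Lambda a>0$ for every nonzero contrast $a$.

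\begin{definition}\label{d:log}
Let $\Sigma$ be log-definite. Let $B_1$ and $B_2$ minimize $a^\top\Lambda a$ over the contrasts with $(a_i,a_j)=(1,0)$ and $(a_i,a_j)=(0,1)$, respectively. Put $\Delta=B_1^\top\Lambda B_2$. The \emph{logarithmic partial tail correlation} is
\[
\lambda_{ij|L}=\frac{\Delta}{\sqrt{(B_1^\top\Lambda B_1)(B_2^\top\Lambda B_2)}} .
\]
\end{definition}

Multiplying $\sigma_{uv}$ by $d_ud_v$, with all $d_u>0$, does not change $a^\top\Lambda a'$ for contrasts $a,a'$. Thus $\Delta$ and $\lambda_{ij|L}$ can be computed without knowing the total mass of the angular measure.

\begin{corollary}\label{c:log}
Let $\nu$ belong to a Markov class with a pairwise rule, and suppose that its TPDM is log-definite. Then
\[
i\perp_ej\mid L\qquad\text{if and only if}\qquad\lambda_{ij|L}=0 .
\]
Moreover, $r_{i|L}$ is a constant multiple of $\prod_{l\in L}x_l^{-B_{1l}}$.
\end{corollary}

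\begin{proof}
By Theorem~\ref{t:main} and the positivity of $\Sigma$, the measure $\nu$ is connected \HR. By \eqref{e:sigHR}, $a^\top\Lambda a'=\Cov(a^\top G,a'^\top G)$ for contrasts $a,a'$. Condition on $x_l$ for one $l\in L$. The log-ratios are then Gaussian. Up to additive constants, $B_1^\top\log x$ and $B_2^\top\log x$ are the residuals of $\log(x_i/x_l)$ and $\log(x_j/x_l)$ after regression on the log-ratios within $L$. Given $x_L$, they have a fixed bivariate Gaussian law with correlation $\lambda_{ij|L}$. Both claims follow.
\end{proof}

For a \HR\ measure, $\lambda_{ij|L}$ is the known extremal partial correlation \citep{egr}, written in terms of the TPDM. What is new in the corollary is that the existence of any pairwise rule forces this one.

\begin{remark}\label{r:ex}
(i) A single separating variable needs no model. If $A\perp_eB\mid l$, then \eqref{e:prod} gives $\sigma_{uv}=\sigma_{ul}\sigma_{lv}$ for $u\in A$ and $v\in B$. Suppose that $V=A\cup B\cup\{l\}$, $i\in A$ and $j\in B$. Then both $\rho_{ij|L}$ and $\lambda_{ij|L}$ vanish whenever they are defined. The obstruction in Theorem~\ref{t:main} arises from larger separators.

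(ii) A zero partial tail correlation can also conceal strong conditional dependence. Take $L=\{1,2\}$ and independent $G_1,G_2$ with variance $\gamma>0$. Put $G_u=(G_1+G_2)/2+\varepsilon_u$ for $u=i,j$. Here $(\varepsilon_i,\varepsilon_j)$ is centered Gaussian and independent of $(G_1,G_2)$, with variances $\gamma/2$ and correlation $\lambda\in(-1,1)$. Then $\lambda_{ij|L}=\lambda$, and \eqref{e:rho} holds with $m=2$, $s=e^{-\gamma/2}$ and $\sigma_{ij}=s^{1-\lambda}$. Under conditional independence, $\rho_{ij|L}=s(1-s)/(1+s)>0$. In contrast, $\rho_{ij|L}=0$ when
\[
\lambda=-1+\frac{\log\{2/(1+s^2)\}}{\log(1/s)},
\]
and this value tends to $-1$ as $s\to0$.
\end{remark}

\subsection{Hypothesis Test for $\lambda_{ij|L}$}\label{ss:HT}

The hypothesis $\lambda_{ij|L}=0$ can be tested from the empirical TPDM, in the same way as \citet{kl} test $\rho_{ij|L}=0$. Let $p=|V|$ and $(R,\bW)=(\|\bX\|_2,\bX/\|\bX\|_2)$. For the Euclidean norm, $H$ has total mass $p$. Let $\widetilde{\bW}$ have law $H/p$, and put $S=E[\widetilde{\bW}\widetilde{\bW}^\top]=\Sigma/p$.

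\begin{assumption}\label{a:est}
The vectors $\bX_1,\dots,\bX_n$ are i.i.d.\ copies of a nonnegative regularly varying vector $\bX$ with exponent measure $\nu$, standardized as in Section~\ref{ss:MRV}. The dimension is fixed, $\Sigma$ is log-definite, and $R$ has a continuous distribution. Moreover, $k\to\infty$, $k/n\to0$ and
\[
\sqrt k\sup_{u\ge b_n/2}\big\|E[\bW\bW^\top\mid R>u]-S\big\|\to0,
\]
where $b_n$ is the $(1-k/n)$-quantile of $R$.
\end{assumption}

Let $\widehat S$ be the average of $\bW\bW^\top$ over the $k$ observations of largest norm. Compute $\widehat B_1$, $\widehat B_2$ and $\widehat\Delta$ from $\widehat S$ as in Definition~\ref{d:log}. Define
\[
Q(w)=\sum_{u,v}B_{1u}B_{2v}\frac{w_uw_v}{S_{uv}},\qquad\tau^2=E[Q(\widetilde{\bW})^2].
\]
Let $\widehat Q$ be the plug-in version of $Q$, and let $\hat\tau^2$ be the average of $\widehat Q(\bW)^2$ over the same $k$ observations.

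\begin{proposition}\label{p:test}
Under Assumption~\ref{a:est}, $\sqrt k(\widehat\Delta-\Delta)\Rightarrow N(0,\tau^2)$ and $\hat\tau^2\to\tau^2$ in probability. If $\nu$ is \HR, then $\tau>0$. In that case $\sqrt k\,\widehat\Delta/\hat\tau$ is asymptotically standard normal when $i\perp_ej\mid L$, and otherwise its absolute value tends to infinity in probability.
\end{proposition}

\begin{proof}
Let $R_{(k+1)}$ be the $(k+1)$th largest norm. Regular variation gives $R_{(k+1)}/b_n\to1$ in probability. Given $R_{(k+1)}=u$, the $k$ retained angles, in random order, are i.i.d.\ with the law of $\bW$ given $R>u$. This law converges weakly to $H/p$ as $u\to\infty$. The angles are bounded, so the Lindeberg theorem and the bias condition show that $\sqrt k(\widehat S-S)$ converges to a centered Gaussian matrix with the covariance of $\widetilde{\bW}\widetilde{\bW}^\top$; compare \citet{lr}. In particular, $\widehat S$ is log-definite with probability tending to one.

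The map $\Lambda\mapsto\Delta$ is smooth. When $\Lambda$ is perturbed, $B_1$ and $B_2$ change by contrasts supported on $L$. These are $\Lambda$-orthogonal to $B_1$ and $B_2$, so $d\Delta=B_1^\top(d\Lambda)B_2$, where $d\Lambda_{uv}=dS_{uv}/S_{uv}$. The delta method gives the limit variance $\Var Q(\widetilde{\bW})$. It equals $\tau^2$, since $EQ(\widetilde{\bW})=(\sum_uB_{1u})(\sum_vB_{2v})=0$. Consistency of $\hat\tau^2$ follows from the conditional law of large numbers for the fourth moments of the angles.

The quadratic form $Q$ is nonzero, because its coefficient of $w_iw_j$ is $1/S_{ij}$. A \HR\ measure with log-definite TPDM has a density, so $\tau>0$. The last claim follows from Corollary~\ref{c:log}, applied to the class of all \HR\ measures.
\end{proof}

\section{Discussion}

The TPDM determines the members of a Markov class exactly when they are \HR. In the log-definite case, the best tail regression is then linear in the logarithms of the variables, and conditional independence is read from the logarithms of the TPDM entries. Theorem~\ref{t:par} reaches the same family from a different requirement, that of a regular parametric model for pairs. Together the two results explain why methods for general extremal graphs have concentrated on this family.

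The results do not affect partial tail correlation as a measure of linear tail association, nor the validity of testing whether it vanishes. They are also compatible with its connection to separation in transformed-linear structural models \citep{jiang}. They do show that an edge found by partial tail correlation, even a very strong one, need not be an edge of the extremal graphical model.

Our characterizations rely on closure under gluing, and Definition~\ref{d:rule} asks for a rule for conditioning sets of every size. We do not know whether a Markov class determined by its trivariate margins must be \HR. Proposition~\ref{p:test} assumes known margins and independent observations, and does not cover rank-transformed or serially dependent data.

\appendix

\section{Preliminary Results}\label{s:app}

The first lemma passes from pairs to all dimensions. It is used in both Theorem~\ref{t:main} and Theorem~\ref{t:par}.

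\begin{lemma}\label{l:lift}
If all bivariate members of a Markov class $\cF$ are \HR, then so are all its members.
\end{lemma}

\begin{proof}
Let $\nu\in\cF$. If $\sigma_{uv}>0$, then $\{x_u>0\}=\{x_v>0\}$ up to a null set. If $\sigma_{uv}=0$, then $x_ux_v=0$ a.e. Hence $\sigma_{uv}>0$ is an equivalence relation, and $\nu$ is the sum of its margins on the equivalence classes. We may therefore assume that $\nu$ is concentrated on $(0,\infty)^V$.

We first show that $K_\gamma\in\cF$ implies $K_{\gamma/N}\in\cF$ for every integer $N\ge1$. The star of $2N$ copies of $K_\gamma$ is \HR. Given the leaves, the logarithm of the center is Gaussian with variance $\gamma/(2N)$. Gluing two such stars along their leaves gives two centers with margin $K_{\gamma/N}$.

Next consider the chain of $N$ copies of $K_{\gamma/N}$. Its ends have margin $K_\gamma$. By the formula for the bridge of a Gaussian random walk, with $\theta=q/N$,
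\[
\log x_q=(1-\theta)\log x_0+\theta\log x_N+\zeta,
\]
where the conditional law of $\zeta$ given $(x_0,x_N)$ is a fixed Gaussian law. The margin of $(x_0,x_q,x_N)$ can be glued to any member along any pair with margin $K_\gamma$. Let $\beta$ be a rational probability vector on $V$. Repeating this step, one coordinate of $V$ at a time, gives a member that extends $\nu$ and has a coordinate $y$ with
\[
\log y=\sum_v\beta_v\log x_v+\zeta .
\]
Here the conditional law of $\zeta$ given $x_V$ is a fixed, possibly degenerate, Gaussian law.

Fix $u\in V$, condition on $x_u=1$, and put $U=(\log x_v)_{v\ne u}$. The pair $(x_u,y)$ is \HR, so $\sum_{v\neq u}\beta_vU_v+\zeta$ is Gaussian. Dividing moment generating functions shows that $\sum_{v\ne u}\beta_vU_v$ is Gaussian. In particular each $U_v$ is Gaussian, so the cumulant generating function of $U$ is finite and analytic everywhere. Its homogeneous Taylor terms of degree at least three vanish at all rational points of a simplex with nonempty interior. They therefore vanish identically, and $U$ is Gaussian.
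\end{proof}

The second lemma is of a standard type, and we include a proof for completeness. It uses the theorem of \citet{prok} that standardized sums of i.i.d.\ variables with a density and finite variance converge to the normal law in total variation.

\begin{lemma}\label{l:proj}
Let $U,U_1,U_2,\dots$ be i.i.d.\ with a Lebesgue density and finite variance, and put $S_N=U_1+\dots+U_N$. If $f$ is complex-valued and $E|f(U)|^2<\infty$, then
\[
N\,E\big|E[f(U_1)\mid S_N]-Ef(U)\big|^2\to\frac{|\Cov(f(U),U)|^2}{\Var U}.
\]
\end{lemma}

\begin{proof}
We may assume that $f$ is real, $Ef(U)=EU=0$ and $\Var U=1$. Write $f(U)=aU+f_0(U)$ with $a=\Cov(f(U),U)$, and put $T_N=N^{-1/2}\sum_{l\le N}f_0(U_l)$. By exchangeability,
\[
\sqrt N\,E[f(U_1)\mid S_N]=aS_N/\sqrt N+E[T_N\mid S_N].
\]
We must show that the last term tends to zero in $L^2$. The variables $T_N^2$ are uniformly integrable, because $T_N$ converges in law together with its second moment. By Jensen's inequality, so are the variables $E[T_N\mid S_N]^2$. Convergence in $L^1$ therefore suffices, that is,
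\begin{equation}\label{e:L1}
\sup_{|g|\le1}\big|E[T_N\,g(S_N/\sqrt N)]\big|\to0 .
\end{equation}

Fix $\epsilon\in(0,1)$. Write $T_N=T'+T''$ and $S_N/\sqrt N=S'+S''$, where $T''$ and $S''$ contain the last $\lfloor\epsilon N\rfloor$ summands. The contribution of $T''$ to \eqref{e:L1} is at most $\{\epsilon Ef_0(U)^2\}^{1/2}$. The variable $S''$ is independent of $(T',S')$ and converges to $N(0,\epsilon)$ in total variation. Hence, uniformly in $g$,
\[
E[T'g(S'+S'')]=E[T'g_\epsilon(S')]+o(1),
\]
where $g_\epsilon$ is the convolution of $g$ with the $N(0,\epsilon)$ density. This function is bounded by one and is Lipschitz with constant $\epsilon^{-1/2}$.

Since $f_0(U)$ and $U$ are uncorrelated, $(T',S')$ converges in law to a pair $(T^*,S^*)$ of independent centered Gaussian variables. The second moments also converge, so there is a coupling with convergence in $L^2$. Using $E[T^*g_\epsilon(S^*)]=0$, we obtain
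\[
|E[T'g_\epsilon(S')]|\le E|T'-T^*|+\epsilon^{-1/2}E\big[|T^*|\,|S'-S^*|\big]\to0 .
\]
Letting $\epsilon\to0$ proves \eqref{e:L1}.
\end{proof}

\section{Proof of Theorem~\ref{t:par}}\label{s:app2}

We use twice the fact that a finite-dimensional space of functions is closed under pointwise limits.

\medskip
\noindent\emph{The functions $\psi_K$ span a finite-dimensional space.}
Write $\psi_\vartheta$ for $\psi_{K^{(\vartheta)}}$. Let $\mathcal D$ be the span of all partial derivatives of $\psi_\vartheta$ with respect to $\vartheta$, at all points of $T$, viewed as functions on $(0,2)$. Suppose that $\dim\mathcal D>d$. Then there are $\vartheta_0,\dots,\vartheta_d\in T$, coordinate directions $e_0,\dots,e_d$, and points $t_0,\dots,t_d\in(0,2)$ such that the matrix $(\partial_{e_a}\psi_{\vartheta_a}(t_b))_{a,b}$ is invertible. Put $\Psi(\vartheta)=(\psi_\vartheta(t_b))_b\in\R^{d+1}$. By the inverse function theorem, the image of a neighborhood of zero under
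\[
(u_0,\dots,u_d)\mapsto\sum_{a=0}^d\Psi(\vartheta_a+u_ae_a)
\]
has nonempty interior. By \eqref{e:comm} and closure under composition, this image lies in $\Psi(T)$. That is impossible, since a $C^1$ image of an open subset of $\R^d$ is a null set in $\R^{d+1}$. Thus $\dim\mathcal D\le d$. Integrating along polygonal paths in $T$ shows that $\psi_\vartheta-\psi_{\vartheta'}\in\mathcal D$ for all $\vartheta,\vartheta'$, which proves the claim.

\medskip
\noindent\emph{A space closed under products of derivatives.}
Let $\cS$ be the set of symmetric bivariate members. Choose finitely many of them whose functions $\psi_K$ form a basis of the span of $\{\psi_K:K\in\cS\}$. Choose $\delta\in(0,1)$ so that their functions $M_K$ have no zero in the disc $|z-1|<\delta$. Then every $\psi_K$, $K\in\cS$, extends analytically to this disc, and $M_K=\exp\psi_K$ there. Since $\psi_K(z)=\psi_K(2-z)$, the function
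\[
h_K(\omega)=\psi_K(1+\im\omega),\qquad|\omega|<\delta,
\]
is real, even and analytic. Let $\cW$ be the real span of the constant $1$ and all $h_K$, $K\in\cS$. It is finite-dimensional.

Fix $K\in\cS$ with multiplier $\xi$, and put $U=\log\xi$. By Assumption~\ref{a:par}, $U$ has a density and finite variance, and chains of copies of $K$ are concentrated on the open orthant. Take the chain of $N\ge2$ copies, and glue two copies of the margin of $(x_0,x_1,x_N)$ along $\{0,N\}$. The two copies of $x_1$ have a margin $F_N\in\cS$. Put $z=1+\im\omega$. By \eqref{e:prod} and \eqref{e:tower}, in the notation of Lemma~\ref{l:proj},
\[
M_{F_N}(z)=E\big|E[e^{zU_1}\mid S_N]\big|^2=M_K(z)^2+E\big|E[e^{zU_1}\mid S_N]-M_K(z)\big|^2,
\]
where we used that $M_K(z)$ is real. We have $E|e^{zU}|^2=1$ and
\[
\Cov(e^{zU},U)=M_K(z)\{\psi_K'(z)-EU\},\qquad\psi_K'(z)=-\im h_K'(\omega).
\]
Lemma~\ref{l:proj} therefore gives, for every $|\omega|<\delta$,
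\[
N\{h_{F_N}(\omega)-2h_K(\omega)\}\to\frac{h_K'(\omega)^2+(EU)^2}{\Var U}.
\]
The left side belongs to $\cW$ for every $N$, so $(h_K')^2\in\cW$. If $K,K'\in\cS$, then $KK'\in\cS$ and $h_{KK'}=h_K+h_{K'}$. Polarization and bilinearity now give
\begin{equation}\label{e:closed}
f,g\in\cW\quad\Longrightarrow\quad f'g'\in\cW .
\end{equation}

\medskip
\noindent\emph{Conclusion.}
Suppose that a nonzero $f\in\cW$ vanishes at the origin to order $s\ge3$. By \eqref{e:closed}, $(f')^2$ belongs to $\cW$, and it vanishes to order $2s-2>s$. Iterating produces elements with infinitely many different orders. They are linearly independent, which is a contradiction. Hence no such $f$ exists.

Let $K\in\cS$ and write $h=h_K=h(0)+a\omega^2+O(\omega^4)$. The function $(h')^2-4a\{h-h(0)\}$ belongs to $\cW$ and is $O(\omega^4)$, so it is zero. Differentiating gives $h'(h''-2a)=0$, and analyticity yields $h=h(0)+a\omega^2$. Thus $\psi_K(t)=h(0)-a(t-1)^2$ on $(0,2)$. Since $\xi>0$ a.s., $\psi_K(t)\to0$ as $t\downarrow0$. This gives $a=h(0)$, and hence \eqref{e:quad}. Every symmetric bivariate member is therefore \HR.

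Finally, let $K$ be any bivariate member. Then $KK^\top\in\cS$, so the product of independent multipliers of $K$ and $K^\top$ is lognormal. By the theorem of \citet{cramer}, independent summands of a Gaussian variable are Gaussian. The multiplier of $K$ is thus lognormal. As $K$ has no mass on the axes, it is \HR. Lemma~\ref{l:lift} completes the proof. \qed

\end{document}
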